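# Maximum Likelihood Robust Chinese Remainder Theorem Beyond Gaussian Integers: Exact Robustness Conditions and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$ Gaussian integer moduli that are coprime apart from a common factor, the maximum likelihood estimation (MLE) based robust Chinese remainder theorem (CRT) has two special features. Its success is decided by splitting the remainder errors into *two* groups in all possible ways, and its common remainder is found with $2L$ searches. We ask what happens when the square lattice of the common factor is replaced by an arbitrary lattice $\Lambda$.

We prove that the least number of groups giving an exact test, for all $L$ and all noise variances, is $2^\rho$, where $\rho$ is the largest rank of an orthogonally indecomposable summand of $\Lambda$. Thus two groups suffice only for rectangular lattices, while the Eisenstein integers need four and $E_8$ needs 256. In the plane we list all irredundant inequalities, and we find the sharp factor by which the two-group test must be shrunk to be sufficient for all $L$ and all variances.

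We also study the common remainder search for a fixed lattice with integer Gram matrix, equal variances and $O(\log L)$-bit inputs. For every non-rectangular lattice it is at least as hard as the decision version of min-plus convolution. In the plane it also reduces to min-plus convolution, and so takes time $O(L^{2-\varepsilon})$ for some $\varepsilon>0$, with randomization allowed.

## I. Introduction

The Chinese remainder theorem (CRT) recovers a number from its remainders, and it tolerates small remainder errors when the moduli share a common factor [1]. In [2], an algorithm based on maximum likelihood estimation (MLE) is given for real numbers. Li, Sun, Liao and Xia [3] extend it to complex numbers with Gaussian integer moduli, which arise in multi-channel modulo samplers [4].

Two results are central to [3]. The first is that the optimal common remainder can be found with $2L$ searches, where $L$ is the number of moduli. The second is an exact condition for robustness: however the remainder errors are split into two groups, the difference of the two weighted means must lie in a square. Both proofs treat the real and imaginary parts separately.

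The square is the Voronoi cell of the lattice generated by the common factor, so the two-group condition can be stated for any lattice. Other lattices are of practical interest. In [7], non-diagonal common factors are shown to improve the robustness of the multidimensional CRT of [5], [6]. In [8], modulo sampling with hexagonal folding is studied. However, the exact condition in [6] concerns a decoder that compares each remainder with one reference remainder, and it does not describe the MLE. This paper asks how many groups an exact condition for the MLE needs on a given lattice, and whether the fast search survives.

For equal variances, the MLE is a closest vector problem in $A_{L-1}^*\otimes\Lambda$, where $\Lambda$ is the common lattice. The case $\Lambda=\mathbb Z$ is solved in time $O(L\log L)$ in [9]. The closest work in higher rank is by Ducas and van Woerden [10]. They describe the Voronoi cell of $A_m\otimes A_n$, and they decode its dual $A_m^*\otimes A_n^*$ with $O(nm^{n+1})$ operations. For the Eisenstein integers this is $O(L^3)$. We know of no earlier description of the Voronoi cell of $A_{L-1}^*\otimes A_2^*$ for general $L$.

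We obtain four results.

1. The number of groups needed is exactly $2^\rho$, where $\rho$ is the largest rank of an indecomposable summand of $\Lambda$ (Theorem 3).
2. For every non-rectangular planar lattice and all variances, we determine the irredundant inequalities (Theorem 4).
3. For these lattices, the two-group condition becomes sufficient when the Voronoi cell is scaled by $\cos^2\alpha_1+\cos^2\alpha_2+\cos^2\alpha_3$, where the $\alpha_j$ are the angles of a Delaunay triangle. No larger factor works for all $L$ and all variances (Theorem 5).
4. For a fixed non-rectangular planar lattice with integer Gram matrix, equal variances and $O(\log L)$-bit inputs, the common remainder search and min-plus convolution reduce to each other, with a loss in the exponent. The hardness direction holds in every dimension (Theorems 1 and 2).

Section II sets up the problem. Section III treats the computation of the MLE, and Section IV treats its robustness. These two sections are independent. Section V gives examples, and Section VI concludes.

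*Notations*: $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, and $\mathbb C$ is identified with $\mathbb R^2$. A tuple is *constant* if all its entries are equal. The symbol $\tilde O$ hides logarithmic factors. The indices $j,j',j''$ denote $1,2,3$ in any order.

## II. Lattice CRT and Problem Description

In this section, we recall some facts about lattices and then define the MLE and the $m$-group condition.

### A. Basic Concepts for Lattices

Let $\Lambda\subset\mathbb R^d$ be a lattice of rank $d$. Its open Voronoi cell is

$$\mathcal S=\{x:\ 2\langle x,v\rangle<|v|^2\ \text{ for all } v\in\Lambda\setminus\{0\}\},$$

and $\mathcal V$ denotes the closure of $\mathcal S$. A vector $v$ is *relevant* if its inequality defines a facet of $\mathcal V$. The relevant vectors generate $\Lambda$. By Voronoi's criterion [14], a nonzero $v$ is relevant if and only if $\pm v$ are the only shortest vectors in $v+2\Lambda$.

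A lattice is *indecomposable* if it is not an orthogonal sum of two nonzero lattices. Every lattice is uniquely an orthogonal sum of indecomposable ones [15]. We denote their ranks by $d_1,d_2,\ldots$ and the largest rank by $\rho$. The lattice is *rectangular* if $\rho=1$, that is, if it has an orthogonal basis.

The two properties in this subsection are proven in Appendix A.

**Property 1.** If $\Lambda$ is not rectangular, it has relevant vectors $v_1,v_2,v_3$ with $v_1+v_2+v_3=0$ and $p_j:=-\langle v_{j'},v_{j''}\rangle>0$ for each $j$.

Put $E=p_1p_2+p_2p_3+p_3p_1$ and $\Pi=p_1p_2p_3$. Then $|v_j|^2=p_{j'}+p_{j''}$, and comparing coefficients gives

$$\Big|\sum_j a_jv_j\Big|^2=\sum_j p_j(a_{j'}-a_{j''})^2=E\sum_j\frac{a_j^2}{p_j}-\Pi\Big(\sum_j\frac{a_j}{p_j}\Big)^2. \tag{1}$$

The first equality is Selling's formula. When $d=2$, the $\pm v_j$ are all the relevant vectors, any two of the $v_j$ form a basis, and the Delaunay triangles have sides $v_1,v_2,v_3$ up to sign [14].

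Let $L\ge2$, and let $w_1,\ldots,w_L$ be positive weights with sum 1. For $x,y\in(\mathbb R^d)^L$, put $\bar x=\sum_iw_ix_i$ and

$$B(x,y)=\sum_i w_i\langle x_i-\bar x,y_i-\bar y\rangle=\sum_{i<l}w_iw_l\langle x_i-x_l,y_i-y_l\rangle. \tag{2}$$

The form $Q(x)=B(x,x)$ is unchanged by adding a constant tuple, and

$$\sum_iw_i|x_i-z|^2=Q(x)+|z-\bar x|^2. \tag{3}$$

**Property 2.** Let $C_1,\ldots,C_L$ be cosets of a lattice, and let $y$ minimize $Q$ on $C_1\times\cdots\times C_L$. Then each $y_i$ is the unique point of $C_i$ nearest to $\bar y$.

### B. Problem Description

The moduli are sublattices $\Lambda_1,\ldots,\Lambda_L$ of finite index in $\Lambda$. We assume that they are coprime, in the sense that $\Lambda\to\prod_i\Lambda/\Lambda_i$ is onto. Such moduli exist for every $\Lambda$ and $L$, since one may multiply $\Lambda$ by pairwise coprime integers. The setting of [3] is $\Lambda=M\mathbb Z[\mathrm i]$ and $\Lambda_i=M\Gamma_i\mathbb Z[\mathrm i]$.

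An unknown $N\in\mathbb R^d$ is observed through the remainders

$$\tilde r_i=N+e_i-n_i,\qquad i=1,\ldots,L,$$

where the folding vectors $n_i\in\Lambda_i$ are unknown. The errors $e_i$ are independent centered Gaussian vectors with covariances $\sigma_i^2I$, and $w_i$ is proportional to $\sigma_i^{-2}$. The *MLE* minimizes

$$\sum_iw_i|\tilde r_i+\hat n_i-\hat N|^2\quad\text{over }\hat N\in\mathbb R^d,\ \hat n_i\in\Lambda_i. \tag{4}$$

This is the joint MLE of $N$ and the folding vectors. It is the estimator of [2], [3], where it is obtained by keeping the largest term of each wrapped Gaussian density.

We call the MLE *error preserving* if $(n_i-\hat n_i)_i$ is constant for every minimizer of (4). In that case $\hat N\equiv N+\bar e$ modulo $\bigcap_i\Lambda_i$. Ties count as failures.

The following reduction is that of [2], [3], written for a general lattice.

**Proposition 1.** Let

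$$F(z)=\sum_iw_i\operatorname{dist}(\tilde r_i-z,\Lambda)^2. \tag{5}$$

1. Let $z$ minimize $F$, let $q_i\in\Lambda$ be nearest to $\tilde r_i-z$, and let $q\in\Lambda$ satisfy $q\equiv q_i \pmod{\Lambda_i}$ for all $i$. Then $\hat N=z+q$ and $\hat n_i=q-q_i$ minimize (4).
2. The MLE is error preserving if and only if

$$2B(e,k)<Q(k)\quad\text{for every nonconstant }k\in\Lambda^L. \tag{6}$$

*Proof.* Since $\Lambda_i\subset\Lambda$, the sum (4) is at least $\min F$. The choice in part 1 attains this value.

By (3), the minimum of (4) over $\hat N$ is $Q(e-k)$, where $k_i=n_i-\hat n_i$. By coprimality, every $k\in\Lambda^L$ differs from an element of $\prod_i\Lambda_i$ by a constant tuple. Hence the MLE is error preserving exactly when $Q(e)<Q(e-k)$ for all nonconstant $k\in\Lambda^L$. This is (6). ∎

A minimizer of $F$ is an optimal *common remainder*. We call the points of $\tilde r_i+\Lambda$ the *lifts* of $\tilde r_i$. By (3), $\min F$ is the least value of $Q$ on tuples of lifts, and the minimizers of $F$ are the means of the optimal tuples.

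Let $\mathcal R$ be the set of $e$ satisfying (6). Modulo constant tuples, it is the open Voronoi cell of the lattice

$$\mathcal L=\Lambda^L/\{\text{constant tuples}\}$$

with squared norm $Q$.

Suppose that $k$ takes the value $u_a$ on the group $I_a$ of a partition of $\{1,\ldots,L\}$. Let $W_a$ be the total weight of $I_a$, and let $\bar e_{I_a}=W_a^{-1}\sum_{i\in I_a}w_ie_i$. By (2), the inequality for $k$ reads

$$\sum_{a<b}W_aW_b\Big(|u_a-u_b|^2-2\langle\bar e_{I_a}-\bar e_{I_b},u_a-u_b\rangle\Big)>0. \tag{7}$$

The *$m$-group condition* requires (7) for all nonconstant $k$ with at most $m$ distinct values. Equivalently, the MLE must be error preserving whenever the remainders are merged into at most $m$ groups, each carrying its total weight and mean error. Let $\mathcal R_m\supseteq\mathcal R$ be the set of $e$ satisfying this condition.

For $m=2$, the condition is

$$\bar e_I-\bar e_{I^c}\in\mathcal S\quad\text{for every nonempty proper }I\subset\{1,\ldots,L\}. \tag{8}$$

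Up to boundary conventions, Theorem 6 of [3] says that $\mathcal R=\mathcal R_2$ for the square lattice.

**Remark 1.** Covariances $\sigma_i^2\Sigma$ with a common positive definite $\Sigma$ are also covered, by replacing $\Lambda$ with $\Sigma^{-1/2}\Lambda$.

## III. MLE of the Common Remainder and Its Complexity

In this section, we first give a search for arbitrary variances. We then relate the case of equal variances to min-plus convolution. The lattice is fixed, and the remainders are given reduced modulo $\Lambda$. We count only the cost of minimizing (5), not that of the final CRT step.

### A. Search for Arbitrary Variances

The sorting method of [2], [9] extends routinely to hyperplane arrangements.

**Proposition 2.** For any weights, a minimizer of (5) can be found with $O(L^\rho+L\log L)$ arithmetic operations and comparisons.

*Proof.* The function $F$ splits over the orthogonal summands, so we may assume $d=\rho$. Fix a parallelepiped $\Omega$ whose interior contains a closed fundamental domain. The facets of the Voronoi tilings of the sets $\tilde r_i+\Lambda$ that meet $\Omega$ lie in $O(L)$ hyperplanes, counted with multiplicity. Add the walls of $\Omega$. The arrangement can be built in time $O(L^d)$ for $d\ge2$ [16], and by sorting for $d=1$.

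On each open cell inside $\Omega$, the tuple $y$ of nearest lifts does not change. By Property 2, some cell gives an optimal tuple. Walk along a spanning tree of adjacent cells, maintaining $\sum w_iy_i$ and $\sum w_i|y_i|^2$, and hence $Q(y)$.

Crossing a hyperplane changes only the lifts of the remainders that contributed it. Each hyperplane carries $O(L^{d-1})$ facets of the arrangement, so there are $O(L^d)$ updates. Output the mean of the best tuple. ∎

### B. Subquadratic Algorithm in the Plane

For the rest of this section we use the following *discrete model*:

- The Gram matrix of $\Lambda$ is integral, and $w_i=1/L$.
- The coordinates of the remainders in a lattice basis are rational, with a common denominator $L^{O(1)}$.
- Operations on $O(\log L)$-bit words have unit cost, and randomization with bounded error is allowed.

The *min-plus convolution* of two sequences $f_1,f_2$ of length $n$ is the sequence $t\mapsto\min_{a+b=t}(f_1(a)+f_2(b))$. The entries are always integers of size $n^{O(1)}$.

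**Theorem 1.** Let $\Lambda$ be planar and non-rectangular. If min-plus convolution can be computed in time $\tilde O(n^\gamma)$, where $1\le\gamma\le2$, then (5) can be minimized exactly in the discrete model in time $\tilde O(L^{1+\gamma/2})$.

The proof cuts the plane into blocks that contain no Voronoi vertex, in the spirit of Overmars and Yap [17].

*Proof.* Put $\ell_j(z)=\langle z,v_j\rangle$, and let $z_0$ be the mean of the remainders. Define $z(a,b)$ by

$$\ell_1(z-z_0)=a/L,\qquad \ell_2(z-z_0)=b/L,$$

and put $G(a,b)=F(z(a,b))$. Every minimizer of $F$ is a mean of lifts, so it lies in $z_0+\Lambda/L$ and has integer $a,b$. By periodicity, it suffices to minimize $G$ over the integer points of a square of side $O(L)$. These values of $G$ have a common denominator $L^{O(1)}$.

*Step 1: Evaluation.* Fix $u$ with all $\ell_j(u)\ne0$. Let $H$ be the set of $x$ such that $x+\epsilon u\in\mathcal S$ for all small $\epsilon>0$. It contains exactly one point of each coset of $\Lambda$, and it is defined by one half-open interval for each $\ell_j$.

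Thus $LF(z)$ is the sum of $|y-z|^2$ over the lifts $y\in z+H$, counted with multiplicity. Only $O(L)$ lifts can occur for $z$ in our bounded region. Store them in a range tree [18] with coordinates $\ell_1,\ell_2,\ell_3$, together with the partial sums of $1$, $y$ and $|y|^2$. After $\tilde O(L)$ preprocessing, each value of $G$ costs $\tilde O(1)$.

*Step 2: Partition.* Let $s$ be a power of two in $[\sqrt L,2\sqrt L)$. Cover the square by $O(L)$ disjoint $s\times s$ blocks of integer points. The Voronoi tilings of the sets $\tilde r_i+\Lambda$ have $O(L)$ vertices in the covered region. Whenever a block has more than one point and its convex hull contains such a vertex, split it into four.

Blocks of equal size have disjoint convex hulls, so there are $O(L)$ splits at each size. We end with $O(L\log L)$ blocks. Those with one point are evaluated directly.

*Step 3: Structure on a block.* Let $K$ be the convex hull of any other block, viewed in the $z$-plane. The function

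$$h_i(z)=\operatorname{dist}(\tilde r_i-z,\Lambda)^2-|z|^2$$

is affine on each cell of the $i$-th tiling. Near an interior point of an edge on the line $\ell_j=\tau$, it equals an affine function minus $|\ell_j-\tau|$.

Since $K$ is convex and contains no vertex, an edge that meets $K$ contains the whole intersection of its line with $K$. Hence $h_i+\sum|\ell_j-\tau|$, summed over these edges, is affine on $K$. Also, every quadratic polynomial in $a,b$ is a sum of functions of $a$, $b$ and $a+b$. Therefore, on the block,

$$G(a,b)=f_1(a)+f_2(b)+f_3(a+b). \tag{9}$$

*Step 4: Minimization.* Index the block from $(0,0)$. By moving affine terms between the three functions, we may assume $f_3(0)=f_3(1)=f_2(0)=0$. For $a+b=t$,

$$f_3(t+2)-2f_3(t+1)+f_3(t)=G(a+1,b+1)-G(a+1,b)-G(a,b+1)+G(a,b).$$

So $O(s)$ evaluations give $f_3$. The values $G(a,0)$ and $G(0,b)$ then give $f_1$ and $f_2$.

After clearing denominators and padding, $f_1$ and $f_2$ are sequences of length $s$ with entries of size $s^{O(1)}$. One min-plus convolution and $O(s)$ further operations give a minimizer of (9). A randomized convolution is repeated $O(\log L)$ times. The total time is $\tilde O(Ls^\gamma)$. ∎

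By the work of Alman and Vassilevska Williams [12], min-plus convolution with polynomially bounded integer entries can be computed in time $O(n^{2-\delta})$ for some $\delta>0$; see also [13]. This gives the following result.

**Corollary 1.** There is an $\varepsilon>0$ such that, in the discrete model, an optimal common remainder for any fixed planar lattice can be found in time $O(L^{2-\varepsilon})$.

### C. Reduction from Min-Plus Convolution

Given $f_1,f_2,f_3:\{-n,\ldots,n\}\to\{0,\ldots,U\}$ with $1\le U\le n^{O(1)}$, the *triple problem* is to compute

$$\min\{f_1(b_1)+f_2(b_2)+f_3(b_3):\ b_1+b_2+b_3=0\}. \tag{10}$$

**Theorem 2.** Let $\Lambda$ be a fixed non-rectangular lattice of any dimension with integer Gram matrix. The triple problem reduces in time $O(n)$ to one minimization of (5) in the discrete model, with $L=O(n)$.

*Proof.* Take $v_j$ and $p_j$ from Property 1. The $p_j$ are positive integers. Let $h=n\max_jp_j$ and $L=Ch$, where $C\ge12$ is a large integer depending only on $\Lambda$. For integers $|a|\le h$, define

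$$\psi_j(a)=\begin{cases}f_j(a/p_j)/(4U\Pi),& a/p_j\in\{-n,\ldots,n\},\\ 1/\Pi,&\text{otherwise,}\end{cases}\qquad g_j(a)=\frac1L\Big(\frac{Ea^2}{p_j}+\psi_j(a)\Big).$$

Since $0\le\psi_j\le1$ and $E/p_j\ge2$, the sequence $g_j$ is convex. Hence the numbers

$$\tau_{j,a}=\tfrac12\big(g_j(a+1)-g_j(a)\big),\qquad -h\le a<h,$$

increase with $a$. Put

$$y_{j,a}=\frac{\tau_{j,a}}{|v_j|^2}v_j,\qquad y_0=-\frac1{L-6h}\sum_{j,a}y_{j,a}.$$

All these vectors have length $O(1/C)$. As remainders modulo $\Lambda$, take the $6h$ points $y_{j,a}+v_j/2$ and $L-6h$ copies of $y_0$. They have a common denominator $n^{O(1)}$.

Let $z$ minimize $F$, and let $\mu$ be the covering radius of $\Lambda$. Then

$$(L-6h)\operatorname{dist}(z-y_0,\Lambda)^2\le LF(z)\le LF(y_0)\le6h\mu^2.$$

After a lattice translation, $|z|=O(C^{-1/2})$. For large $C$, the lift of $y_0$ nearest to $z$ is therefore $y_0$. By Voronoi's criterion, the nearest lift of $y_{j,a}+v_j/2$ is one of $y_{j,a}\pm v_j/2$. So $\min F$ is the minimum of $Q$ over these choices of signs.

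Suppose that $h+a_j$ signs in the $j$-th family are positive. The sum of all $L$ lifts is then $\sum_ja_jv_j$. The sum of their squared norms is a constant plus $\sum_{j,a}\pm\tau_{j,a}$. For fixed $a_j$, the contribution of the $j$-th family is least when the positive signs are at the indices $a<a_j$. It then equals

$$g_j(a_j)-\tfrac12\big(g_j(-h)+g_j(h)\big).$$

Using $L^2Q(y)=L\sum|y_i|^2-|\sum y_i|^2$ and (1), we obtain

$$L^2\min F=C_0+\min_{|a_j|\le h}\Big[\sum_j\psi_j(a_j)+\Pi\Big(\sum_j\frac{a_j}{p_j}\Big)^2\Big],$$

where $C_0$ is computable in time $O(n)$.

If the $b_j=a_j/p_j$ are integers in $[-n,n]$ with sum zero, the bracket equals $\sum_jf_j(b_j)/(4U\Pi)$, which is less than $1/\Pi$. In every other case it is at least $1/\Pi$. Thus (10) equals $4U\Pi(L^2\min F-C_0)$. ∎

After shifting and padding, (10) decides whether a given sequence is a lower bound for a min-plus convolution. Theorem 7 of [11], with signs reversed, turns a time $T(n)$ algorithm for this decision problem into a time $\tilde O(nT(\sqrt n))$ algorithm for the convolution itself.

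**Corollary 2.** If (5) can be minimized in the discrete model in time $\tilde O(L^\gamma)$ for one non-rectangular lattice, where $\gamma\ge1$, then min-plus convolution can be computed in time $\tilde O(n^{1+\gamma/2})$.

**Comparison with [3] and [10].** For rectangular lattices, a search like that of [3] takes time $O(L\log L)$. The same bound for any other lattice with integer Gram matrix would give min-plus convolution in time $\tilde O(n^{3/2})$, whereas the exponent obtained from [12] is close to 2.

For $A_{L-1}^*\otimes A_2^*$, Proposition 2 improves the cubic bound of [10] to a quadratic one. Corollary 1 improves it further in the discrete model. By the identification in [10], this covers the cyclotomic lattices $\mathbb Z[\zeta_{3p}]$ for primes $p>3$.

## IV. Robust Estimation for the Lattice MLE CRT

In this section, we first determine the number of groups needed. We then give two explicit conditions in the plane and calculate the exponent of the failure probability. The Gram matrix of $\Lambda$ is now arbitrary.

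### A. Number of Groups

Call a map $\phi:\Lambda/2\Lambda\to\Lambda$ a *frame* if there is a point $z$ such that, for every coset $c$, the point $\phi(c)$ is the unique point of $c$ nearest to $z$. We need two facts about frames.

**Proposition 3.** The differences $\phi(c)-\phi(c')$ of a frame generate $\Lambda$.

*Proof.* Let $K$ be the image of $\phi$. Translating $K$ and $z$ by a lattice vector, we may assume $0\in K$. Let $\Lambda'$ be the group generated by $K$. It maps onto $\Lambda/2\Lambda$, so it has finite index in $\Lambda$.

A lattice point $v$ is nearest to $z'$ within $v+2\Lambda$ exactly when $v\in z'+2\mathcal V$. Since the nearest points to $z$ are unique, there is an open ball $\mathcal U$ around $z$ such that

$$K=\Lambda\cap(z'+2\mathcal V)\quad\text{for all }z'\in\mathcal U.$$

If a cell $v+\mathcal V$ meets $z'+\mathcal V$, then $v\in z'+2\mathcal V$, and so $v\in K$. Hence $z'+\mathcal V\subset K+\mathcal V$. The set $X=\Lambda'+\mathcal V$ therefore satisfies $\mathcal U+X\subset X$.

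Since $0\in X$, iteration shows that $X$ contains arbitrarily large balls. So $X$ meets every coset of $\Lambda'$ in $\Lambda$. But $X\cap\Lambda=\Lambda'$, and hence $\Lambda'=\Lambda$. ∎

**Proposition 4.** Let $\Lambda$ be indecomposable. If two frames satisfy $|\phi(c)-\phi(c')|=|\phi'(c)-\phi'(c')|$ for all $c,c'$, then $\phi'=\pm\phi+b$ for a constant vector $b$.

*Proof.* The two configurations are congruent, so $\phi'=O\phi+b$ with $O$ orthogonal. Moreover,

$$O\big(\phi(c)-\phi(c')\big)=\phi'(c)-\phi'(c')\equiv\phi(c)-\phi(c')\pmod{2\Lambda}.$$

By Proposition 3, $(O-I)\Lambda\subset2\Lambda$. Thus both maps $P_\pm=(I\pm O)/2$ send $\Lambda$ into itself.

Their product $(I-O^2)/4$ has operator norm at most $1/2$ and also sends $\Lambda$ into itself. It is therefore nilpotent. It is also normal, so it is zero. Consequently $P_+$ and $P_-$ are complementary orthogonal projections, and $\Lambda$ is the orthogonal sum of $P_+\Lambda$ and $P_-\Lambda$. One summand vanishes, so $O=\pm I$. ∎

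**Remark 2.** The last step is Minkowski's classical observation on automorphisms congruent to the identity modulo 2. Proposition 4 was suggested by the Kummer map: second order theta functions determine a point of an indecomposable principally polarized abelian variety up to sign [19].

**Theorem 3.** Let $\Lambda$ be any lattice, with indecomposable summands of ranks $d_1,d_2,\ldots$ and largest rank $\rho$.

1. For all $L$ and all weights, $\mathcal R=\mathcal R_{2^\rho}$.
2. The set $\mathcal R_{2^\rho-1}\setminus\mathcal R$ has nonempty interior for almost all weights when $L\ge2^\rho$, and for equal weights when $L$ is sufficiently large.
3. For equal weights, the number of facets of $\mathcal R$ is $(2+o(1))\sum_t2^{d_t(L-1)}$ as $L\to\infty$.

*Proof.* The region $\mathcal R$ is defined by the relevant vectors $k$ of $\mathcal L$. If $k$ is relevant, Voronoi's criterion shows that all other inequalities in (6) hold strictly near $k/2$. So an open set of errors violates the inequality for $k$ and no other. For parts 1 and 2, it thus suffices to find how many distinct values a relevant tuple can take.

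An orthogonal decomposition of $\Lambda$ gives one of $\mathcal L$. The relevant vectors of an orthogonal sum are those of its summands. We may therefore assume in all three parts that $\Lambda$ is indecomposable of rank $d$.

*Upper bound.* The class of $k$ in $\mathcal L/2\mathcal L$ is the image of $\prod_i(k_i+2\Lambda)$. If $k$ is shortest in its class, Property 2 shows that $k_i$ is the unique point of $k_i+2\Lambda$ nearest to $\bar k$. Entries that are congruent modulo $2\Lambda$ are then equal, so $k$ takes at most $2^d$ values. This proves part 1.

*A criterion for relevance.* To each frame attach the polynomial

$$q_\phi(W)=\sum_{\{c,c'\}}W_cW_{c'}|\phi(c)-\phi(c')|^2$$

in the variables $W_c$, $c\in\Lambda/2\Lambda$. The differences lie in the finite set $\Lambda\cap4\mathcal V$, so only finitely many polynomials occur. Let $\Delta$ be the product of the differences of all pairs of distinct ones, with $\Delta=1$ if there is only one. It is a nonzero homogeneous polynomial that depends only on $\Lambda$.

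Take residues $c_1,\ldots,c_L\in\Lambda/2\Lambda$, and put $W_c=\sum_{i:\,c_i=c}w_i$. Suppose that

$$W_c>0\ \text{ for all }c,\qquad \Delta(W)\ne0. \tag{11}$$

By Property 2, every minimizer $k$ of $Q$ on $\prod_ic_i$ has the form $k_i=\phi(c_i)$ for a frame $\phi$. By (2), $Q(k)=q_\phi(W)$.

If $\phi$ and $\phi'$ both give minimizers, then $\Delta(W)\ne0$ forces $q_\phi=q_{\phi'}$ as polynomials. Comparing coefficients and applying Proposition 4 gives $\phi'=\pm\phi+b$. So the class has exactly two shortest vectors in $\mathcal L$. They are relevant, and they take exactly $2^d$ values.

*Almost all weights.* If $L\ge2^d$, choose the $c_i$ so that every residue occurs. Then $\Delta(W)$ is a nonzero homogeneous polynomial in $w$. Hence (11) holds for almost all weights.

*Equal weights.* Choose the $c_i$ independently and uniformly. This gives a uniform class in $\mathcal L/2\mathcal L$. Let $W^0$ be the vector with all entries $2^{-d}$. By the central limit theorem, $\sqrt L(W-W^0)$ converges in law to a nondegenerate Gaussian vector $Z$ on the hyperplane $\sum_cZ_c=0$.

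By homogeneity, $\Delta$ does not vanish identically on the hyperplane $\sum_cW_c=1$. Let $\Delta_s$, of degree $s$, be its lowest nonzero Taylor term at $W^0$ within that hyperplane. Then $L^{s/2}\Delta(W)$ converges in law to $\Delta_s(Z)$, which is almost surely nonzero. So (11) holds with probability $1-o(1)$. This completes part 2.

There are $2^{d(L-1)}$ classes. Each contains at most two relevant vectors, and those satisfying (11) contain exactly two. Part 3 follows. ∎

**Corollary 3.** Condition (8) is necessary and sufficient for all $L$ and all weights if and only if $\Lambda$ is rectangular.

For indecomposable $\Lambda$, part 3 says that $A_{L-1}^*\otimes\Lambda$ has asymptotically as many Voronoi facets as a lattice of its rank can have.

### B. Condition of Robust Estimation in the Plane

Let $\Lambda$ be planar and non-rectangular. Call two lattice points *adjacent* if their difference is one of the $\pm v_j$. For a tuple $k$, let $u_a$ be its distinct values and $W_a$ the weights of their groups. Write $p_{ab}=p_j$ when $u_a-u_b\equiv v_j\pmod{2\Lambda}$.

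**Theorem 4.** For any weights, the MLE is error preserving if and only if (7) holds for every $k$ whose values are

1. two adjacent points; or
2. three pairwise adjacent points; or
3. four points with exactly one non-adjacent pair, where this pair is the unique minimizer of $p_{ab}W_aW_b$ among the six pairs.

Tuples that differ by a constant give the same inequality. Apart from this, none of the inequalities can be omitted.

The proof is given in Appendix B.

For the Eisenstein integers all $p_j$ are equal. The points in case 3 form a rhombus, and the requirement is that both groups on its long diagonal are strictly lighter than both other groups. With equal variances, four groups are therefore needed exactly when $L\ge6$.

### C. A Sharp Two-Group Condition

Although (8) is not sufficient, it becomes so when $\mathcal S$ is shrunk.

**Theorem 5.** Let $\Lambda$ be planar and non-rectangular, let $\alpha_1,\alpha_2,\alpha_3$ be the angles of its Delaunay triangle, and put

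$$\kappa=\cos^2\alpha_1+\cos^2\alpha_2+\cos^2\alpha_3.$$

For all $L$ and all weights, the MLE is error preserving if

$$\bar e_I-\bar e_{I^c}\in\kappa\mathcal S\quad\text{for every nonempty proper }I. \tag{12}$$

With any larger factor this fails for $L=3$ and $w_j$ proportional to $p_j$. Moreover, $3/4\le\kappa<1$, and $\kappa=3/4$ exactly for the hexagonal lattice.

*Proof.* Let $T=\sum_j|v_j|^2/p_j$. Expanding the product gives $\prod_j|v_j|^2=\Pi(T+2)$. Also $\cos\alpha_j=p_j/(|v_{j'}||v_{j''}|)$. The identity $\sum\cos^2\alpha_j+2\prod\cos\alpha_j=1$ for triangles then yields

$$\kappa=\frac T{T+2}. \tag{13}$$

Since $T=\sum_{j\ne j'}p_{j'}/p_j\ge6$, with equality exactly when the $p_j$ are equal, the last assertion follows.

*Sufficiency.* Let $W_I$ be the weight of $I$, and let $v\in\Lambda$ be nonzero. By (2) and (12),

$$2B(e,1_Iv)<\kappa|v|^2W_I(1-W_I).$$

For $t\in\mathbb R^L$, apply this to the level sets $I=\{i:t_i>s\}$ and integrate over $\min t<s<\max t$. This gives

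$$2B\big(e,(t_iv)_i\big)\le\kappa|v|^2\sum_{i<l}w_iw_l|t_i-t_l|, \tag{14}$$

with strict inequality when $t$ is nonconstant.

Put $\theta_j=|v_j|^2/(Tp_j)$, so that $\sum_j\theta_j=1$. Define linear functionals $\chi_1,\chi_2,\chi_3$ by $\chi_a(v_j)=\delta_{aj}-\theta_j$. These values are consistent with $\sum_jv_j=0$, and $x=\sum_a\chi_a(x)v_a$ for every $x$. The norm

$$\nu(x)=\sum_a|v_a|^2|\chi_a(x)|$$

satisfies

$$\nu(v_j)=|v_j|^2+\theta_j\big(|v_{j'}|^2+|v_{j''}|^2-|v_j|^2\big)=|v_j|^2+2\theta_jp_j=|v_j|^2/\kappa.$$

Two consecutive vectors in the cyclic list $v_1,-v_3,v_2,-v_1,v_3,-v_2$ form a basis of $\Lambda$ and have positive inner product. Every $x\in\Lambda$ equals $av+bv'$ for such a pair, with integers $a,b\ge0$. Hence

$$\kappa\nu(x)\le a|v|^2+b|v'|^2\le|x|^2.$$

Now let $k\in\Lambda^L$ be nonconstant. Apply (14) with $v=v_a$ and $t_i=\chi_a(k_i)$, and sum over $a$. At least one of the three inequalities is strict, so

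$$2B(e,k)<\kappa\sum_{i<l}w_iw_l\,\nu(k_i-k_l)\le Q(k).$$

This is (6).

*Sharpness.* Let $P=p_1+p_2+p_3$ and $w_j=p_j/P$. Let $k_j$ be the vertex of a Delaunay triangle opposite its side $v_j$. Let $o$ be the circumcenter and $R$ the circumradius.

Each $k_j-o$ is a vertex of $\mathcal V$. The barycentric coordinates of $o$ are proportional to $p_j|v_j|^2$, and hence to $w_j(1-w_j)$. The triangle has area $\sqrt E/2$, so $R^2=\Pi(T+2)/(4E)$.

For $\eta>\kappa$, take

$$e_j=\eta(1-w_j)(k_j-o).$$

Then $\bar e=0$, and the two-group differences are $\pm\eta(k_j-o)$. They lie in $\eta'\mathcal S$ for every $\eta'>\eta$. On the other hand, $\sum_jw_j(1-w_j)=2E/P^2$, so

$$2B(e,k)=2\eta R^2\sum_jw_j(1-w_j)=\frac{\eta\Pi(T+2)}{P^2}>\frac{\Pi T}{P^2}=Q(k).$$

Thus the MLE is not error preserving. ∎

### D. Probability of Error Preserving MLE

The next computation shows what a non-rectangular lattice can gain in return for its more complicated condition.

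**Proposition 5.** Fix $\Lambda$, $L$ and the weights. Let $\lambda$ be the minimum distance of $\Lambda$, and let $\beta=\sum_i\sigma_i^{-2}$. Then

$$\lim_{\beta\to\infty}-\frac1\beta\ln\Pr(e\notin\mathcal R)=\frac{\lambda^2w_{\min}(1-w_{\min})}8.$$

*Proof.* The variable $B(e,k)$ is centered Gaussian with variance $Q(k)/\beta$. So the inequality for $k$ fails with exponent $Q(k)/8$. There are finitely many relevant vectors, and they include the shortest ones. The limit is therefore one eighth of the least value of $Q$ on nonconstant tuples.

If $I$ is a level set of a nonconstant $k$, then (2) gives

$$Q(k)\ge\lambda^2W_I(1-W_I)\ge\lambda^2w_{\min}(1-w_{\min}).$$

Equality holds when the only nonzero entry of $k$ is a shortest vector at an index of least weight. ∎

At equal cell area, the Eisenstein lattice thus multiplies the exponent of the Gaussian lattice by $2/\sqrt3$, for every $L$ and all weights.

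## V. Examples

In this section, we illustrate the results by exact calculations. Let $\omega=e^{2\pi\mathrm i/3}$.

**Example 1.** Take $\Lambda=\mathbb Z[\omega]$, the moduli $3,4,5$, and equal weights. Let $k=(0,1,1+\omega)$, with mean $o=(2+\omega)/3$, and let $e_j=0.6(k_j-o)$. All errors have modulus below $0.35$. The two-group differences are $\pm0.9(k_j-o)\in\mathcal S$, so (8) holds.

However, $e-k$ equals $-0.4k$ up to a constant tuple. This lies in $\mathcal R$ because $k$ is relevant, so the MLE selects $k$. Solving $q\equiv k_j$ modulo $3,4,5$ gives $q=21+36\omega$, and

$$\hat N-N\equiv21+36\omega-o\pmod{60\,\mathbb Z[\omega]}.$$

The reconstruction error exceeds 30.

**Example 2.** Table I counts the irredundant inequalities for equal variances. For $\mathbb Z[\mathrm i]$ there are $2(2^L-2)$. For $\mathbb Z[\omega]$, Theorem 4 gives 6 for each partition into two groups and 12 for each partition into three. It also gives 12 for each partition into four groups whose two middle sizes differ.

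*Table I. Numbers of facets of $\mathcal R$ for equal variances.*

| $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\mathbb Z[\mathrm i]$, total | 4 | 12 | 28 | 60 | 124 |
| $\mathbb Z[\omega]$, two groups | 6 | 18 | 42 | 90 | 186 |
| $\mathbb Z[\omega]$, three groups | 0 | 12 | 72 | 300 | 1080 |
| $\mathbb Z[\omega]$, four groups | 0 | 0 | 0 | 0 | 540 |

**Example 3.** For positive integers $D$, the rings $\mathbb Z[\sqrt{-D}]$ are rectangular, so (8) is exact for them. For $D\equiv3\pmod4$, the ring $\mathbb Z[(1+\sqrt{-D})/2]$ has $(p_1,p_2,p_3)=((D-1)/4,\,1/2,\,1/2)$. It needs four groups, and (13) gives

$$\kappa=\frac{D^2+3}{(D+1)^2}.$$

In higher dimensions, $D_4$ needs 16 groups and $E_8$ needs 256, since both are indecomposable.

**Example 4.** Keep the Gaussian integer moduli of [3]. Suppose that the real and imaginary parts of each error have equal variance and a common correlation coefficient $\xi$, with $0<|\xi|<1$. After the whitening in Remark 1, the $p_j$ are proportional to $1-|\xi|$, $1-|\xi|$ and $|\xi|$. For the MLE matched to this noise, any such correlation raises the number of groups from two to four, and $\kappa=1-|\xi|+\xi^2$.

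## VI. Conclusion

The two-group condition of the MLE based complex-valued CRT characterizes rectangular lattices. A general lattice needs exactly $2^\rho$ groups. In the plane, we found all irredundant inequalities and the sharp factor that makes two groups sufficient. In the discrete model, the common remainder search contains the decision version of min-plus convolution for every non-rectangular lattice, and in the plane it takes truly subquadratic time.

The exponents in Theorems 1 and 2 do not match. We have not obtained a subquadratic algorithm for arbitrary variances, or the sharp shrinking factor in dimensions above two.

## Appendix

### A. Proof of Properties 1 and 2

**Property 1.** Suppose that any two facets of $\mathcal V$ sharing a $(d-2)$-face are perpendicular. Let $u$ be relevant, with facet $\Phi$. The facets neighboring $\Phi$ are parallel to $u$, and their inequalities cut $\Phi$ out of its hyperplane. Together with the inequalities for $\pm u$, they give $\mathcal V\subset\Phi+[-u,0]$.

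Since $\Phi-u$ is the facet of $-u$, convexity gives equality. So $\mathcal V$ is a right prism, and every relevant vector other than $\pm u$ is orthogonal to $u$. This holds for every relevant $u$. As the relevant vectors generate $\Lambda$, the lattice is rectangular.

A non-rectangular lattice thus has neighboring facets whose relevant vectors $u,u'$ are not orthogonal. The Delaunay face dual to their common $(d-2)$-face is a polygon with edges $[0,u]$ and $[0,u']$. It is a Delaunay cell of the planar lattice $\Lambda\cap\operatorname{span}(u,u')$, so it is a triangle or a rectangle. It cannot be a rectangle. Edges of Delaunay faces are relevant, so we may take $(v_1,v_2,v_3)=(u,\,u'-u,\,-u')$.

Finally, $v_{j'}-v_{j''}$ lies in $v_j+2\Lambda$ and differs from $\pm v_j$. Voronoi's criterion gives

$$4p_j=|v_{j'}-v_{j''}|^2-|v_j|^2>0.$$

**Property 2.** This is the standard exchange argument. Suppose that some $y_i'\in C_i$ with $y_i'\ne y_i$ is at least as close to $\bar y$ as $y_i$. Replacing $y_i$ by $y_i'$ gives a tuple $y'$ with a different mean. By (3),

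$$Q(y')<\sum_lw_l|y_l'-\bar y|^2\le Q(y),$$

a contradiction. ∎

### B. Proof of Theorem 4

By Voronoi's criterion, it suffices to find the shortest members of each nonzero class of $\mathcal L/2\mathcal L$. Let $k$ be one. By Property 2, its congruent entries are equal and $k_i-\bar k\in2\mathcal S$. Its groups are thus fixed by the class, there are two, three or four of them, and $u_a-u_b\in4\mathcal S$. We have

$$Q(k)=\sum_{a<b}W_aW_b|u_a-u_b|^2.$$

Let $x=\sum_ja_jv_j$ lie in $(v_1+2\Lambda)\cap4\mathcal S$. Then $a_2-a_3$ is even, while $a_3-a_1$ and $a_1-a_2$ are odd. If $a_2=a_3$, then $x$ is an odd multiple of $v_1$, and $x\in4\mathcal S$ forces $x=\pm v_1$. Otherwise (1) gives $|x|^2\ge|v_1|^2+4p_1$. The same argument applies to $v_2$ and $v_3$. Hence

$$Q(k)\ge Q_0+4\sum_{\{a,b\}\text{ non-adjacent}}p_{ab}W_aW_b. \tag{15}$$

Here $Q_0$ is obtained from $Q(k)$ by replacing each difference with the $v_j$ congruent to it. It depends only on the class.

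With two groups, $Q_0$ is attained exactly by an adjacent pair. With three groups, it is attained exactly by a triangle with sides $\pm v_1,\pm v_2,\pm v_3$, and the three signs must agree for the sides to sum to zero. In both cases the minimizer is unique up to sign and translation, so it is relevant.

Now suppose that there are four groups, labeled $a,b,a',b'$. Require all pairs other than $\{a,b\}$ to be adjacent. Up to sign and translation, $u_{a'}=0$ and $u_{b'}=v_j$, where $j$ is fixed by the class. The only points adjacent to both are $-v_{j'}$ and $-v_{j''}$. These must be $u_a$ and $u_b$, in the order fixed by their residues. Their difference is congruent to $v_j$ and has squared length $|v_j|^2+4p_j$, so they are not adjacent.

It follows that the six pairs cannot all be adjacent. It also follows that each pair $\{a,b\}$ is the only non-adjacent pair of exactly one configuration in the class, up to sign and translation. That configuration has

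$$Q=Q_0+4p_{ab}W_aW_b.$$

By (15), the shortest members of the class are exactly those among these six configurations that minimize $p_{ab}W_aW_b$. They are relevant if and only if the minimizing pair is unique.

Finally, any four points with exactly one non-adjacent pair have the form just described, so they represent all four residues. The list in the theorem is therefore exactly the list of relevant vectors. ∎
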